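\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage{natbib}
\setcitestyle{round}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill \rule{0.5em}{0.5em}\par\medskip}

\begin{document}

\title{Central subspaces and principal components: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The integral of a statistical data depth measures the dispersion of a multivariate distribution. According to a result of Francisci and Agostinelli, the least and the most dispersed projections of an elliptically symmetric distribution are exactly those found by principal component analysis. We give a short and self-contained proof. A linear change of variable turns the dispersion into a determinant. Splitting the covariance matrix at one of its eigenvalues then yields the minimum, the maximum and all optimal subspaces at once, whether or not eigenvalues are tied. Neither the coarea formula nor any variational or interlacing theorem for eigenvalues is needed, and the only axiom of depth that we use is affine invariance. We also make explicit a necessary condition that the original argument takes for granted, namely that the projected dispersion is positive and finite, and we verify it for the halfspace, simplicial and Mahalanobis depths.
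\end{abstract}

\section{Introduction}
\label{sec:introduction}

A statistical data depth \citep{liu1990,zuoserfling2000a} assigns to each point $\vect{x} \in \mathbb{R}^m$ a number $d(\vect{x},F)$ expressing how central the point is for the distribution $F$. Its integral $\sigma(F)$ was studied by \citet{romanazzi2009} and is a measure of scatter in the sense of \citet{oja1983}. \citet{francisci2026} minimize this measure over the $q$-dimensional projections of $F$ and call the orthogonal complement of a minimizer, which has dimension $p=m-q$, a central subspace. They relate this construction to Principal Component Analysis (PCA) in their Proposition 1 (Proposition 3 in the version of December 2026). Under elliptical symmetry, the central subspaces are those spanned by $p$ leading principal directions, and they also give the most dispersed $p$-dimensional projections.

The original argument combines a description of the depth contours of elliptical distributions \citep{zuoserfling2000b} with the coarea formula, and ends with a comparison of the surface areas of projected ellipsoids. The solution of this last extremal problem is stated without proof, and the maximization is left to analogy.

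We propose a proof in two short steps. The first shows that the dispersion of a projection is proportional to the square root of its generalized variance. It rests on the affine equivariance of $\sigma(\cdot)$, known from \citet{romanazzi2009} and recalled by \citet{francisci2026}. For projections onto lines, it is the usual argument for Fisher consistency in projection pursuit \citep{li1985,bali2011}. The second step finds all subspaces of extremal generalized variance.

The outcome of the second step is classical (see, for instance, Section 2.1 of \citet{jolliffe2002}), and several proofs are available. As \citet{hauser2018} point out, one may use interlacing of eigenvalues or the Cauchy--Binet formula. Either tool gives the extreme values, after which the optimal subspaces have to be recovered from equalities between eigenvalues or from the vanishing of minors. \citet{hauser2018} themselves classify all stationary points of the determinant. Recently, \citet{ahag2026} described the minimizers for operators on a Hilbert space. They pass to the trace of a logarithm by Jensen's inequality, which bounds the determinant from below only, and then split a shifted operator into its positive and negative parts. This splitting is a familiar device for traces, and we borrow it. The simplification comes from applying it directly to the determinant. Each bound is then obtained by adding or removing two matrices of the form $CC^\top$, and equality just says that these matrices vanish. The same two conditions arise for the minimum and for the maximum, which explains why the two problems have the same solutions.

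Section \ref{sec:notation} fixes the notation. Section \ref{sec:pca} states and proves the equivalence with PCA. Section \ref{sec:finiteness} examines the role of the assumption $\sigma(F)<\infty$, and Section \ref{sec:concluding_remarks} closes with a few comments.

\section{Symmetry, dispersion and principal subspaces}
\label{sec:notation}

We keep the notation of \citet{francisci2026}. Fix $p,q \geq 1$ with $p+q=m$ (for $p=0$ there is nothing to optimize). The set $\mathcal{S}_{p,q}$ consists of the pairs $(S_p,S_q)$ of mutually orthogonal subspaces of $\mathbb{R}^m$ of dimensions $p$ and $q$. The rows of the $k \times m$ matrix $B_k$ form an orthonormal basis of $S_k$, so that
\begin{equation} \label{eq:bases}
B_p B_p^\top = I_p, \qquad B_q B_q^\top = I_q, \qquad B_p^\top B_p + B_q^\top B_q = I_m.
\end{equation}
If $\vect{X} \sim F$, we write $F_{B_k}$ for the distribution of $B_k \vect{X}$.

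\begin{definition}[Elliptical symmetry] \label{def:elliptical}
An absolutely continuous random variable $\vect{X}$ with mean $\vect{\mu}$ and covariance matrix $\Sigma$ is \textbf{elliptically symmetric} if $\vect{Z}=\Sigma^{-1/2}(\vect{X}-\vect{\mu})$ has the same distribution as $U\vect{Z}$ for every orthogonal matrix $U$.
\end{definition}
This is the usual notion of an affine image of a spherically symmetric variable, written in standardized form. The matrix $\Sigma$ is positive definite by absolute continuity. We denote by $G_k$ the distribution of the first $k$ coordinates of $\vect{Z}$.

By a depth we mean a bounded, nonnegative function $d(\vect{y},G)$, measurable in $\vect{y} \in \mathbb{R}^k$ and defined for distributions $G$ on $\mathbb{R}^k$ in each dimension $k \leq m$, which is affine invariant: if $\vect{Y} \sim G$ and $A\vect{Y}+\vect{b} \sim G_{A,\vect{b}}$ with $A$ nonsingular, then
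\begin{equation} \label{eq:invariance}
d(A\vect{y}+\vect{b},G_{A,\vect{b}}) = d(\vect{y},G).
\end{equation}
The remaining axioms of \citet{zuoserfling2000a} (maximality at the center, monotonicity along rays and vanishing at infinity) will not be needed.

\begin{definition}[\citet{romanazzi2009}]
The \textbf{dispersion measure} of a distribution $G$ on $\mathbb{R}^k$ is $\sigma(G) = \int_{\mathbb{R}^k} d(\vect{y},G) \, d\vect{y} \in [0,\infty]$.
\end{definition}

When eigenvalues are tied, PCA has several possible outcomes. The next definition admits all of them.

\begin{definition}[Principal pair]
A pair $(S_p,S_q) \in \mathcal{S}_{p,q}$ is \textbf{principal} if there is an orthonormal basis of eigenvectors of $\Sigma$, listed by non-increasing eigenvalue, whose first $p$ vectors span $S_p$ and whose last $q$ vectors span $S_q$.
\end{definition}

\section{Equivalence with principal component analysis}
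\label{sec:pca}

We use two elementary facts about matrices. First, if $M$ is square, then $MM^\top$ and $M^\top M$ have the same eigenvalues, namely the squared singular values of $M$. Second, if $A$ is positive definite, then
\begin{equation} \label{eq:monotone}
\det(A+CC^\top) \geq \det(A), \quad \text{with equality if and only if } C=0.
\end{equation}
Indeed, the ratio of the two sides is $\prod_i (1+s_i^2)$, where the $s_i$ are the singular values of $A^{-1/2}C$.

\begin{proposition} \label{prop:pca}
Suppose that $\vect{X} \sim F$ is as in Definition \ref{def:elliptical} and that $\sigma(\cdot)$ is the dispersion measure of any depth. For $(\hat{S}_p,\hat{S}_q) \in \mathcal{S}_{p,q}$ consider the statements
\begin{enumerate}[label=(\roman*)]
\item $(\hat{S}_p,\hat{S}_q)$ is principal;
\item $(\hat{S}_p,\hat{S}_q)$ minimizes $\sigma(F_{B_q})$ over $\mathcal{S}_{p,q}$;
\item $(\hat{S}_p,\hat{S}_q)$ maximizes $\sigma(F_{B_p})$ over $\mathcal{S}_{p,q}$.
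\end{enumerate}
Each of (ii) and (iii) is equivalent to (i), provided that the function being optimized is not identically $0$ or identically $\infty$.
\end{proposition}

The proviso only excludes vacuous optimization problems, and the original proof relies on it as well. We show in Section \ref{sec:finiteness} that it follows from the original assumption $\sigma(F)<\infty$ for the standard depths, and that it cannot be dropped.

\medskip

\begin{proof}
\emph{Step 1: reduction to a determinant.} Let $B$ be a $k \times m$ matrix with orthonormal rows. Set $A=(B\Sigma B^\top)^{1/2}$ and $Q=A^{-1}B\Sigma^{1/2}$. Since $QQ^\top=I_k$, the matrix $Q$ consists of the first $k$ rows of an orthogonal matrix, and so $Q\vect{Z} \sim G_k$. As $B\vect{X}=AQ\vect{Z}+B\vect{\mu}$, \eqref{eq:invariance} gives $d(A\vect{y}+B\vect{\mu},F_B)=d(\vect{y},G_k)$. Integrating in $\vect{y}$, we obtain
\begin{equation} \label{eq:determinant}
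\sigma(F_B) = \sigma(G_k) \, \det(B\Sigma B^\top)^{1/2}.
\end{equation}
The factor $\sigma(G_k)$ does not depend on $B$, and the proviso says that it is positive and finite. It remains to minimize $\det(B_q\Sigma B_q^\top)$ and to maximize $\det(B_p\Sigma B_p^\top)$. These determinants depend on the subspaces only, and not on their orthonormal bases.

\emph{Step 2: optimization.} Let $\vect{u}_1,\dots,\vect{u}_m$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1 \geq \dots \geq \lambda_m>0$. Dividing $\Sigma$ by $\lambda_p$ changes neither the optimal nor the principal pairs, so we assume $\lambda_p=1$. Let $V$ have the $p$ columns $\sqrt{\lambda_i-1}\,\vect{u}_i$, $i \leq p$, and let $W$ have the $q$ columns $\sqrt{1-\lambda_i}\,\vect{u}_i$, $i>p$. Then
\begin{equation*}
\Sigma = I_m + VV^\top - WW^\top,
\end{equation*}
$I_p+V^\top V=\diag(\lambda_1,\dots,\lambda_p)$ and $I_q-W^\top W=\diag(\lambda_{p+1},\dots,\lambda_m)$. By \eqref{eq:bases} and the two facts above,
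\begin{equation} \label{eq:min}
\begin{aligned}
\det(B_q\Sigma B_q^\top) &\geq \det\bigl(I_q-(B_qW)(B_qW)^\top\bigr) \\
&= \det\bigl(I_q-(B_qW)^\top(B_qW)\bigr) \geq \det(I_q-W^\top W)
\end{aligned}
\end{equation}
and
\begin{equation} \label{eq:max}
\begin{aligned}
\det(B_p\Sigma B_p^\top) &\leq \det\bigl(I_p+(B_pV)(B_pV)^\top\bigr) \\
&= \det\bigl(I_p+(B_pV)^\top(B_pV)\bigr) \leq \det(I_p+V^\top V).
\end{aligned}
\end{equation}
In \eqref{eq:min} we removed first $(B_qV)(B_qV)^\top$ and then $(B_pW)^\top(B_pW)$. In \eqref{eq:max} we added first $(B_pW)(B_pW)^\top$ and then $(B_qV)^\top(B_qV)$. Reading each chain from its smaller end shows that all four matrices in it are positive definite, so \eqref{eq:monotone} applies. It also shows that either chain is an equality if and only if
\begin{equation} \label{eq:equality}
B_qV=0 \quad \text{and} \quad B_pW=0.
\end{equation}

A principal pair attains both bounds, as we see by taking its eigenvectors as the rows of $B_p$ and $B_q$. Hence (i) implies (ii) and (iii), and each of (ii) and (iii) implies \eqref{eq:equality}. Finally, \eqref{eq:equality} says that the columns of $V$ lie in $S_p$ and those of $W$ lie in $S_q$. Then $\Sigma$ maps $S_p$ into itself, acting as $I_m+VV^\top$ with eigenvalues at least $1$, and it maps $S_q$ into itself, acting as $I_m-WW^\top$ with eigenvalues at most $1$. Diagonalizing $\Sigma$ on each of the two subspaces gives (i).
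\end{proof}

\begin{remark}
By \eqref{eq:determinant}, the dispersion is proportional to the volume enclosed by the projected ellipsoid, and not to its surface area. The surface area appears in \citet{francisci2026} because the coarea formula is applied there without its gradient factor.
\end{remark}

\section{Finiteness of the dispersion measure}
\label{sec:finiteness}

\citet{francisci2026} assume $\sigma(F)<\infty$. They assert that the projected dispersions are then finite, and tacitly take them to be positive. By \eqref{eq:determinant}, this amounts to
\begin{equation} \label{eq:nondegenerate}
0<\sigma(G_k)<\infty
\end{equation}
for $k=p,q$, which is the proviso of Proposition \ref{prop:pca}. We now justify this step for the three affine invariant depths that they consider. For $\vect{Y},\vect{Y}_1,\dots,\vect{Y}_{k+1}$ independent with distribution $G$ on $\mathbb{R}^k$, the halfspace depth \citep{tukey1975} is $d_H(\vect{y},G)=\inf_{\norm{\vect{u}}=1} \bP(\vect{u}^\top\vect{Y} \leq \vect{u}^\top\vect{y})$. The simplicial depth \citep{liu1990} is the probability that $\vect{y}$ belongs to the simplex with vertices $\vect{Y}_1,\dots,\vect{Y}_{k+1}$. The Mahalanobis depth is a fixed positive, bounded and decreasing function of the Mahalanobis distance from the mean.

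\begin{proposition} \label{prop:finite}
Let $F$ be as in Definition \ref{def:elliptical}, with $\sigma(F)<\infty$. Then \eqref{eq:nondegenerate} holds for all $k \leq m$, and hence (i), (ii) and (iii) are equivalent, in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $d(\vect{y},G_k)=g(\norm{\vect{y}})$ for all $k \leq m$, with one function $g$ that is not almost everywhere zero. This includes the halfspace and Mahalanobis depths.
\item $d(\cdot,\cdot)$ is the simplicial depth.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\omega_k$ be the volume of the unit ball of $\mathbb{R}^k$. In polar coordinates, $\sigma(G_k)=k\omega_k\int_0^\infty g(r) r^{k-1} \, dr>0$. The integral is finite for $k=m$, by \eqref{eq:determinant} with $B=I_m$. It is then finite for $k \leq m$, because $g$ is bounded and $r^{k-1} \leq r^{m-1}$ for $r \geq 1$. The Mahalanobis depth has the required form because $G_k$ has mean $\vect{0}$ and covariance matrix $I_k$. For the halfspace depth, the projection of $G_k$ onto any unit vector is distributed as $Z_1$, so that $g(r)=\bP(Z_1 \leq -r)$. This is positive for small $r$, since $Z_1$ is symmetric with variance one.

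(b) By Tonelli's theorem, $\sigma(G_k)$ is the expected volume of the random simplex, as observed by \citet{romanazzi2009}. This volume is
\begin{equation*}
\frac{1}{k!} \abs{\det \begin{pmatrix} 1 & \cdots & 1 \\ \vect{Y}_1 & \cdots & \vect{Y}_{k+1} \end{pmatrix}}.
\end{equation*}
It is almost surely positive because $G_k$ has a density. It is integrable because each term in the expansion of the determinant is a product of independent integrable random variables.
\end{proof}

For an arbitrary depth nothing is lost by the proviso. If it fails, the function being optimized is constant and every pair is optimal. When $\lambda_1=\lambda_m$, every pair is also principal and the equivalence is trivial. When $\lambda_1>\lambda_m$, a pair with $\vect{u}_m \in S_p$ and $\vect{u}_1 \in S_q$ is not principal and the equivalence is false. We have thus proved the equivalence in every case in which it is true. The axioms of depth do not link different dimensions, and so the exceptional case can be produced artificially even if $\sigma(F)<\infty$.

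\begin{example}[Infinite projected dispersion]
Let $F$ be bivariate normal with $\Sigma=\diag(2,1)$. Take $d=d_H$ on $\mathbb{R}^2$ and $d=\varphi(d_H)$ on $\mathbb{R}$, where $\varphi(s)=(1-\log s)^{-1/2}$ and $\varphi(0)=0$. Since $\varphi$ is continuous and strictly increasing on $[0,1]$, all four axioms of depth are preserved. With $\Phi$ the standard normal distribution function, $d(\vect{y},G_2)=\Phi(-\norm{\vect{y}})$ is integrable, so $\sigma(F)<\infty$. However, $d(y,G_1)=\varphi(\Phi(-\abs{y}))$ is asymptotic to $\sqrt{2}/\abs{y}$ as $\abs{y} \to \infty$, and every one-dimensional projection has infinite dispersion.
\end{example}

\section{Concluding remarks}
\label{sec:concluding_remarks}

The equivalence between depth-based dispersion and PCA follows from the identity \eqref{eq:determinant} and the chains \eqref{eq:min} and \eqref{eq:max}, which share the equality condition \eqref{eq:equality}. The proof of Proposition \ref{prop:pca} uses no moments, so $\Sigma$ may be any positive definite scatter parameter of an elliptical distribution. The depth enters only through the rule $\sigma(G_{A,\vect{b}})=\abs{\det(A)}\,\sigma(G)$. The same proof therefore applies to every scatter measure in the sense of \citet{oja1983} that satisfies \eqref{eq:nondegenerate}.

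\end{document}
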